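\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\mathrm d}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\ow}{\overline w}
\newcommand{\uw}{\underline w}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[SGLD at low temperature]{Sharp Thresholds for the Diffusion Approximation and Moment Universality of Stochastic Gradient Langevin Dynamics at Low Temperature}
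\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stochastic gradient Langevin dynamics (SGLD) with step size $\eta$ and temperature $\delta\to0$ on a nonconvex Morse potential. We prove that two stochastic gradients whose first $m$ moments agree produce invariant densities with ratio $\exp\{O(\eta^m/\delta^{m+1})\}$ on compact sets, although the mixing time is exponential in $1/\delta$. The bound is attained for every $m$. We also prove that the usual diffusion approximation predicts the invariant measure when $\eta=o(\delta^{3/2})$. Beyond this threshold, no model built from the mean and covariance of the gradient can do so in general. The same thresholds hold for mean escape times from local minima. The proof decomposes the invariant density according to the last well visited and compares the pieces by a convexity argument.
\end{abstract}

\maketitle

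\section{Introduction}\label{sec:intro}

Let $\psi(\omega,\zeta)$ be a loss depending on a parameter $\omega\in\R^d$ and a random sample $\zeta$, and suppose that the nonconvex function $P(\omega)=\E\psi(\omega,\zeta)$ is to be minimized. The stochastic gradient Langevin dynamics (SGLD) of \cite{WT} is the recursion
\begin{equation}\label{e:sgld}
\omega_k=\omega_{k-1}-\eta\nabla\psi(\omega_{k-1},\zeta_k)+\sqrt{\eta\delta}\,\xi_k ,
\end{equation}
with step size $\eta$, temperature $\delta$, independent copies $\zeta_k$ of $\zeta$ and independent standard normal vectors $\xi_k$. As $\eta\to0$, its invariant measure $\pi_\eta$ approaches the Gibbs measure $\pi^{\mathrm G}\propto e^{-2P/\delta}$, which concentrates near the global minimizers when $\delta$ is small. Low temperature is thus the regime in which SGLD is an optimization method \cite{RRT}.

The effect of the gradient noise is commonly modelled by a stochastic differential equation (SDE) that retains its covariance $\Sigma$, see \cite{HLLL,LTE}. For \eqref{e:sgld} this is
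\begin{equation}\label{e:sde}
\dif X_t=-\nabla P(X_t)\,\dif t+\big(\delta I_d+\eta\Sigma(X_t)\big)^{1/2}\dif B_t .
\end{equation}
Let $\pi$ be its invariant measure. Dai, Fan and Lu \cite{DFL} obtain $W_1(\pi,\pi_\eta)\le C\eta^{1/2}$ and study self-normalized moderate deviations for the empirical averages of SGLD centred at $\pi$. See \cite{CJLW} for related work on strongly convex stochastic gradient descent (SGD). For bounds of first order in $\eta$ on the distance between $\pi_\eta$ and $\pi^{\mathrm G}$, see \cite{LW,PW,YWLK}.

At a fixed temperature the term $\eta\Sigma$ is of the same order as the discretization error, so it can matter at leading order only when $\delta$ is small. There the bounds above say little. They rest on convexity or on a mixing estimate, and when $P$ has several wells the mixing time is exponential in $1/\delta$. This obstacle is discussed in \cite{AIMM}, where large deviations are used instead to find the long-run distribution of SGD up to factors $e^{o(1/\eta)}$. It has also long been understood that a Fokker--Planck truncation can give wrong exponential rates for jump processes \cite{HGTT,DSS}, and that higher cumulants should limit the diffusion approximation of SGD \cite{BGV}. These results do not determine the step sizes for which $\pi$ is close to $\pi_\eta$ as $\delta\to0$.

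In this paper we determine them, as one case of a hierarchy. If $\eta=\delta^\alpha$ with $\alpha>1$, then $\pi_\eta$ and the mean escape times are determined, up to a factor $1+o(1)$, by the first
\[
\big\lfloor \alpha/(\alpha-1)\big\rfloor
\]
moments of the stochastic gradient, and in general not by fewer. The Gibbs measure is correct for $\alpha>2$, and the SDE \eqref{e:sde} is correct for $\alpha>3/2$. For $\alpha<3/2$, two algorithms with the same SDE can concentrate on different minimizers. In the range $\alpha<2$, the measures we compare have no explicit form, and both may be asymptotically singular with respect to $\pi^{\mathrm G}$.

The proof uses neither reversibility nor a global mixing estimate. We colour each process by the last well it visited, as in transition path theory \cite{EV}, and bound the logarithmic derivatives of the density of each colour. The coloured densities of one process then solve the equations of the other up to a small \emph{relative} remainder. A geometric mean with a Lyapunov function turns them into exact sub- and supersolutions. Finally, the balance of fluxes between colours fixes the weights of the wells. This last step is a continuous analogue of the entrywise perturbation theorem for finite chains \cite{OC}, and the reduction to transitions between wells goes back to \cite{FW}.

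Section \ref{sec:main} states the results and Section \ref{sec:aux} collects the lemmas, from which the theorems are deduced in Section \ref{sec:proof}. The regularity estimates are proved in Section \ref{sec:reg}, the remainder estimates in Section \ref{sec:rem}, and the Lyapunov estimates in the appendix.

Throughout, $0<\delta\le\delta_0$ and $0<\eta\le c_0\delta$. The positive constants $\delta_0,c_0,c,C$ and those implicit in $O(\cdot)$ never depend on $\eta$ or $\delta$. They may depend on $d$, on the losses, and on fixed radii and orders of differentiation. We decrease $\delta_0$ and $c_0$ finitely many times without comment. A \emph{fixed ball} is one that does not depend on $\eta$ or $\delta$, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Diffusion approximation and main results}\label{sec:main}

Write $G(x)=\nabla\psi(x,\zeta)$ and
\[
\mu_n(x)=\E\,G(x)^{\otimes n},\qquad \Sigma=\mu_2-\mu_1^{\otimes2}.
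\]
A step of \eqref{e:sgld} lasts for time $\eta$. From $x$ it has mean $-\eta\nabla P(x)$ and covariance $\eta(\delta I_d+\eta\Sigma(x))$, which explains \eqref{e:sde}. The generator $\cL$ of \eqref{e:sde} has adjoint $\cL^*=\cL_0^*+\eta\cS$, where
\[
\cL_0^*v=\dv(v\nabla P)+\frac\delta2\Delta v,\qquad \cS v=\frac12\sum_{a,b}\partial_a\partial_b(\Sigma_{ab}v).
\]

\begin{assumption}\label{as:1}
The field $G$ is smooth and $\E G=\nabla P$. The noise $G-\nabla P$ and each derivative $\nabla^kG$, $k\ge1$, are bounded uniformly in $x$ and $\zeta$. Moreover, $\langle x,\nabla P(x)\rangle\ge K_1|x|^2-K_2$ for some $K_1,K_2>0$.
\end{assumption}

\begin{assumption}\label{as:2}
All critical points of $P$ are nondegenerate.
\end{assumption}

Both assumptions are in force from now on. They imply that $P$ has finitely many critical points, and we denote its local minimizers by $z_1,\dots,z_N$. Nothing is assumed about the depths of the wells or the saddles between them, and the noise may be discrete or degenerate.

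Let $\tilde\psi$ be a second loss satisfying Assumption \ref{as:1} with the same $P$. We mark the corresponding objects by a tilde, and say that $\psi$ and $\tilde\psi$ \emph{match to order $m$} if $\mu_n=\tilde\mu_n$ on $\R^d$ for all $n\le m$. Let $p,\tilde p,\rho$ be the densities of $\pi_\eta,\tilde\pi_\eta,\pi$, and put
\[
\e_m=\eta^m/\delta^{m+1}.
\]

\begin{theorem}\label{t:univ}
Let $m\ge1$ and $R>0$. If $\psi$ and $\tilde\psi$ match to order $m$, then for all $\delta\le\delta_0$ and $\eta\le c_0\delta$,
\[
\sup_{|x|\le R}\Big|\ln\frac{p(x)}{\tilde p(x)}\Big|+\int_{\R^d}(1+|x|)\,|p-\tilde p|\,\dif x\le C\e_m .
\]
\end{theorem}

The integral dominates both the total variation and the Wasserstein-$1$ distance. For the diffusion approximation we have the following bound.

\begin{theorem}\label{t:sde}
Let $R>0$. For all $\delta\le\delta_0$ and $\eta\le c_0\delta$,
\[
\sup_{|x|\le R}\Big|\ln\frac{p(x)}{\rho(x)}\Big|+\int_{\R^d}(1+|x|)\,|p-\rho|\,\dif x\le C\Big(\frac\eta\delta+\frac{\eta^2}{\delta^3}\Big).
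\]
\end{theorem}

The same comparisons hold for the dynamics. Fix a sufficiently small $r>0$. Let $T_i$ be the mean time that the chain started at $z_i$ takes to reach $\bigcup_{j\ne i}\{|x-z_j|\le r\}$, and let $T_i^{\mathrm{SDE}}$ be the same quantity for \eqref{e:sde}.

\begin{theorem}\label{t:escape}
Let $N\ge2$. In the settings of Theorems \ref{t:univ} and \ref{t:sde} respectively,
\[
\Big|\ln\frac{T_i}{\tilde T_i}\Big|\le C\e_m+e^{-c/\delta},\qquad
\Big|\ln\frac{T_i}{T_i^{\mathrm{SDE}}}\Big|\le C\Big(\frac\eta\delta+\frac{\eta^2}{\delta^3}\Big)+e^{-c/\delta}.
\]
\end{theorem}

The next result shows that none of the thresholds $\e_m\to0$ can be improved.

\begin{theorem}\label{t:sharp}
(i) Let $d=1$, and let $\psi,\tilde\psi$ match to order $m$. Uniformly for $|x|\le R$,
\[
\Big(\ln\frac p{\tilde p}\Big)'=\frac{(-2)^{m+1}}{(m+1)!}\,\e_m\,(\mu_{m+1}-\tilde\mu_{m+1})\,(P')^m+O\Big((1+\e_m)\frac\eta\delta\Big).
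\]

(ii) For all $m,d\ge1$ there are losses $\psi,\tilde\psi$ matching to order $m$ and a constant $b\ne0$ with the following properties. The local minimizers of $P$ are $z_1=(1,0,\dots,0)$ and $z_2=-z_1$. The measures $\tilde\pi_\eta$ and $\pi^{\mathrm G}$ are invariant under $x_1\mapsto-x_1$, and so is $\pi$ if $m\ge2$. As $\delta\to0$ and $\eta/\delta\to0$, the measure $\pi_\eta$ concentrates on $\{z_1,z_2\}$ and
\[
\ln\frac{\pi_\eta(x_1>0)}{\pi_\eta(x_1<0)}=(b+o(1))\e_m+o(1).
\]
The same asymptotics hold for $\ln(T_1/T_2)$, whereas $\tilde T_1=\tilde T_2$.
\end{theorem}

\begin{remark}
Theorem \ref{t:sde} gives $W_1(\pi,\pi_\eta)\to0$ when $\eta=o(\delta^{3/2})$. In the example with $m=2$, this condition is also necessary. It is therefore the exact condition under which the centring $\pi(h)$ used in \cite{DFL} is always consistent as $\delta\to0$ with $\eta=o(\delta)$. If $\e_m\to\infty$, the algorithm in (ii) and its mirror image match to order $m$, but their invariant measures converge to different point masses. Hence no approximation that depends only on $\mu_1,\dots,\mu_m$ is correct for both.
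\end{remark}

\begin{remark}
The noiseless loss $\tilde\psi=P$ matches $\psi$ to order one, and its SDE is the Langevin diffusion. Combining the theorems gives the same comparisons with $\pi^{\mathrm G}$ and the Langevin diffusion, with error $C\eta/\delta^2$. In particular, whenever the Eyring--Kramers formula of \cite{BEGK} describes the escape time of that diffusion, it also describes $T_i$, prefactor included, provided that $\eta=o(\delta^2)$. If $\Sigma=\sigma_0^2I_d$ is constant, this extends to $\eta=o(\delta^{3/2})$ after replacing $\delta$ by $\delta+\eta\sigma_0^2$.
\end{remark}

\begin{remark}
Compared with \cite{DFL}, we assume more smoothness, bounded noise and nondegenerate critical points. We do not track the dependence of the constants on $d$ or $P$.
\end{remark}

\section{Auxiliary lemmas for the proof}\label{sec:aux}

Normalize $\min P=0$, so that $|\nabla P|^2\le CP$ and $P\ge c|x|^2-C$. We may assume that all critical points lie in $\{|x|<R\}$. Define
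\[
\Lambda=1+|\nabla P|^2/\delta,\qquad \ell=(\Lambda/\delta)^{1/2},\qquad \lambda=\min(\eta\Lambda,1).
\]
Densities will vary on the length scale $1/\ell$. Note that $\ell\ge\delta^{-1/2}$, $|\nabla P|\ell\le\Lambda$, $\lambda\ge\eta$, and $\ell$ is $C/\delta$-Lipschitz. On a fixed ball, $\ell\le C/\delta$ and $\lambda=\eta\Lambda$.

For $0\le\tau\le\eta$ let $\Psi_\tau$ be the inverse of the diffeomorphism $x\mapsto x-\tau G(x)$, and put $v_\tau=(v\circ\Psi_\tau)\det\nabla\Psi_\tau$. The transition operator $K$ of \eqref{e:sgld} acts on densities by
\begin{equation}\label{e:Kstar}
K^*v(y)=\E\,v_\eta(y+\sqrt{\eta\delta}\,\xi).
\end{equation}
The vector $Z=\Psi_\tau(y+\sqrt{\tau\delta}\,\xi)-y$ solves $Z=\sqrt{\tau\delta}\,\xi+\tau G(y+Z)$. Hence, for each fixed $\varsigma>0$,
\begin{equation}\label{e:Z}
|Z|\le C\big(\sqrt{\eta\delta}|\xi|+\eta+\eta|\nabla P(y)|\big),\qquad
P(y+Z)\ge(1-\varsigma)P(y)-C_\varsigma(\eta^2+\eta\delta|\xi|^2).
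\end{equation}
Set $D=\frac\delta2\Delta$, $A_0v=v$, $A_nv=\sum\partial_{a_1}\cdots\partial_{a_n}\big((\mu_n)_{a_1\dots a_n}v\big)$ and
\[
\cR_mv=K^*v-\sum_{j+n\le m}\frac{\eta^{j+n}}{j!\,n!}D^jA_nv .
\]

\begin{lemma}\label{l:taylor}
Let $v$ be smooth. Suppose that for $k\le2m+2$ we have $|\nabla^kv|\le e^{C/\delta}$ on $\R^d$, and that $|\nabla^kv|\le C\ell^kv$ and $v\ge e^{-C/\delta}$ on $\{|x|\le R+1\}$. Then $|\cR_mv|\le C(\eta\ell)^{m+1}v$ on $\{|x|\le R\}$.
\end{lemma}
\begin{proof}
See Section \ref{sec:rem}.
\end{proof}

By a \emph{process} we mean one of the two chains or the SDE. Fix a smooth $\chi:\R^d\to[0,1]$ with $\chi=1$ on $\{|x|\le1\}$ and $\chi=0$ on $\{|x|\ge2\}$. For a constant $M\ge1$ put
\[
V_i(x)=M\chi\Big(\frac{x-z_i}{M\sqrt\delta}\Big),\qquad V=\sum_iV_i,\qquad U_i=\{|x-z_i|\le2M\sqrt\delta\}.
\]
Then $|\nabla^kV_i|\le C\ell^k$, and $\ell\asymp\delta^{-1/2}$ on $U_i$. After its $k$th step, a chain receives a \emph{mark of colour $i$} with probability $\eta V_i(\omega_k)$. The SDE receives such marks at rate $V_i(X_t)$. Marks do not affect the motion. For a chain we write
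\[
\cK v=(1-\eta V)K^*v,\qquad \cG=\eta\sum_{n\ge0}\cK^n .
\]

\begin{lemma}\label{l:lyap}
There are constants $M\ge1$, $t\in(0,\frac14)$, $r,c_1>0$ and a smooth function $\phi$, with $\phi-P$ compactly supported and $|\nabla\phi|\le C|\nabla P|$, all independent of $\eta$ and $\delta$, such that each process has the following properties.
\begin{itemize}
\item[(i)] For $a\in\{t,4t\}$, the function $W_a=e^{-(2P-a\phi)/\delta}$ satisfies $\cK W_a\le(1-c_1\lambda)W_a$ for a chain, and $(\cL^*-V)W_a\le-c_1W_a$ for the SDE.
\item[(ii)] There is a unique invariant probability measure, and it has a smooth positive density. The mean time from $x$ to the first mark is at most $C(1+|x|^2)/\delta$.
\item[(iii)] From any $x$ with $|x-z_i|\le r$, the first mark has colour $i$ with probability at least $1-e^{-c/\delta}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

We now introduce the decomposition. Run a process in stationarity on the whole time axis, and let $u$ be its invariant density. Its \emph{colour} at a given time is the colour of the last mark up to and including that time. This mark exists by Lemma \ref{l:lyap}(ii). Let $u_i$ be the density of the position on the event that the colour is $i$. Then $u=\sum_iu_i$ and
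\begin{equation}\label{e:colour}
u_i=\cK u_i+\eta V_iu=\cG(V_iu)\quad\text{(chain)},\qquad (\cL^*-V)u_i=-V_iu\quad\text{(SDE)}.
\end{equation}
The functions $u_i$ are smooth and positive. For $i\neq j$, the mean number of changes from colour $i$ to colour $j$ per unit time is
\begin{equation}\label{e:flux}
J^u_{ij}=\int V_jK^*u_i=\int\frac{V_j}{1-\eta V_j}\,u_i\quad\text{(chain)},\qquad J^u_{ij}=\int V_ju_i\quad\text{(SDE)}.
\end{equation}
By stationarity, for every set $I$ of colours,
\begin{equation}\label{e:balance}
\sum_{i\in I,\,j\notin I}J^u_{ij}=\sum_{i\in I,\,j\notin I}J^u_{ji}.
\end{equation}

\begin{lemma}\label{l:reg}
For each process, each fixed $k\ge0$ and each $i$:
\begin{itemize}
\item[(i)] On every fixed ball, $|\nabla^ku_i|\le C\ell^ku_i$ and $u_i\ge e^{-C/\delta}$.
\item[(ii)] On $\R^d$, $|\nabla^ku_i|\le e^{(C-(2-2t)P)/\delta}$. In particular $\int(1+|x|)u\le C$.
\item[(iii)] On $U_i$, $u_j\le e^{-c/\delta}u$ for $j\ne i$.
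\item[(iv)] From any point of $U_i$, the position of the first mark has density at least $c\delta^{-d/2}V_i$. For a chain, also $\cG f\ge c\delta^{-d/2}\int_{U_i}f$ on $U_i$ for every $f\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
See Section \ref{sec:reg}.
\end{proof}

For the comparison, $\cK,\cG,p,p_i,J^p_{ij}$ refer to the chain with loss $\psi$, while $u,u_i,J^u_{ij}$ refer to a \emph{reference process}. This is either the chain with a loss $\tilde\psi$ matching $\psi$ to order $m$, or the SDE. Put
\[
\theta=(\eta/\delta)^m\quad\text{(reference chain)},\qquad \theta=\eta+(\eta/\delta)^2\quad\text{(reference SDE)},\qquad \e=\theta/\delta .
\]
Thus $\theta$ is small, but $\e$ need not be. The extent to which $u_i$ fails to solve the equation for $p_i$ is measured by the remainder
\[
\cE_i=\cK u_i+\eta V_iu-u_i .
\]

\begin{lemma}\label{l:rem}
For every fixed $\Gamma>0$ there is a constant $C$ such that
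\[
|\cE_i|\le C\theta\lambda u_i+\theta\lambda e^{-\Gamma/\delta}W_{4t}\qquad\text{on }\R^d .
\]
\end{lemma}
\begin{proof}
See Section \ref{sec:rem}.
\end{proof}

The next lemma shows that this one-step error is amplified only by the factor $1/\delta$.

\begin{lemma}\label{l:comp}
Let $g_i=\cG(V_iu)$. Then $g_i=e^{O(\theta)}u_i$ on $U_i$, $g_i=e^{O(\e)}u_i$ on $\{|x|\le R\}$, and $\int g_i=e^{O(\e)}\int u_i$. If $\e\le1$, then $\int(1+|x|)|g_i-u_i|\le C\e$.
\end{lemma}

\begin{proof}
Let $W$ be the multiple of $W_{4t}$ with $W(z_i)=u_i(z_i)$. By Lemma \ref{l:reg}, the multiplier is $e^{O(1/\delta)}$, the ratio $u_i/W$ is bounded on $\R^d$, and $W\asymp u_i$ on $U_i$. In particular, Lemma \ref{l:rem} holds with $W$ in place of $W_{4t}$. Take $\gamma=e^{-\Gamma/\delta}$, with $\Gamma$ so large that
\begin{equation}\label{e:gamma}
\gamma W\le u_i\ \text{ on }\{|x|\le R\},\qquad \int(1+|x|)\gamma W\le\int u_i .
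\end{equation}
Put $f=\eta V_iu$ and $v_\pm=u_i\pm2c_1^{-1}\theta\gamma W$. Lemmas \ref{l:lyap}(i) and \ref{l:rem} give, for some constant $C_1$,
\[
\cK v_++f\le(1+C_1\theta\lambda)v_+,\qquad \cK v_-+f\ge(1-C_1\theta\lambda)v_- .
\]
Let $\beta=2C_1\theta/c_1\le\frac12$ and
\[
F_+=v_+^{1-\beta}W^{\beta},\qquad F_-=\max(v_-,0)^{1+\beta}W^{-\beta}.
\]
As functions of $(v_\pm,W)$, both are homogeneous of degree one. The first is concave and the second is convex. Since $\cK$ is a positive operator, comparison with the tangent plane gives
\[
\cK F_+\le F_+\Big((1-\beta)\frac{\cK v_+}{v_+}+\beta\frac{\cK W}W\Big)\le F_+-(1-\beta)\Big(\frac W{v_+}\Big)^{\beta}f
\]
and, at points where $v_->0$,
\[
\cK F_-\ge F_-\Big((1+\beta)\frac{\cK v_-}{v_-}-\beta\frac{\cK W}W\Big)\ge F_--(1+\beta)\Big(\frac{v_-}W\Big)^{\beta}f .
\]
The function $f$ is supported in $U_i$, where $v_\pm\asymp W$. Therefore, on all of $\R^d$,
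\[
F_+-\cK F_+\ge e^{-C\theta}f,\qquad F_--\cK F_-\le e^{C\theta}f .
\]
Apply $\cK^n$ and sum over $n$. Since $F_-/W$ is bounded and $\cK^nW\le(1-c_1\eta)^nW$, we have $\cK^nF_-\to0$, and so
\[
e^{-C\theta}F_-\le g_i\le e^{C\theta}F_+ .
\]
This proves the assertion on $U_i$. Next, the tangent planes along the ray $v_\pm=\gamma W$ give $F_+\le\gamma^{-\beta}(v_++\beta\gamma W)$ and $F_-\ge\gamma^{\beta}(v_--\beta\gamma W)$. As $\gamma^{-\beta}\le e^{C\e}$,
\[
e^{-C\e}\max(u_i-C\theta\gamma W,0)\le g_i\le e^{C\e}(u_i+C\theta\gamma W).
\]
The other assertions follow from this and \eqref{e:gamma}.
\end{proof}

\section{Proof of main results}\label{sec:proof}

\begin{proof}[Proof of Theorems \ref{t:univ} and \ref{t:sde}]
Let $w=p/u$, and let $\ow_i$ and $\uw_i$ be its maximum and minimum on $U_i$. Number the wells so that $\ow_1\ge\dots\ge\ow_N$, and put $q=1-\min_i\uw_i/\ow_1\in[0,1]$. By \eqref{e:colour}, $p_i=\cG(V_iuw)$, so that
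\begin{equation}\label{e:sandwich}
\uw_ig_i\le p_i\le\ow_ig_i .
\end{equation}

We first bound the oscillation of $w$ within one well. For $j\ne i$, Lemmas \ref{l:reg}(iii) and \ref{l:comp} show that on $U_i$,
\[
|g_j-u_j|\le C\theta\delta^{-1}e^{(C\theta-c)/\delta}u\le\theta e^{-c/(2\delta)}u .
\]
Hence $\sum_jg_j=(1+O(\theta))u$ and $\sum_{j\ne i}g_j\le e^{-c/\delta}u$ on $U_i$. Let $\langle w\rangle_i=\int V_iuw/\int V_iu$. We have $\int V_iu\asymp\delta^{d/2}u(y)$ for $y\in U_i$. Evaluate the identity
\[
p-\ow_i\sum_jg_j=\sum_j\cG\big(V_ju(w-\ow_i)\big)
\]
at a point of $U_i$ where $w=\ow_i$. Apply Lemma \ref{l:reg}(iv) to the term $j=i$ and divide by $u$. This gives
\[
-C\theta\ow_i\le-c(\ow_i-\langle w\rangle_i)+e^{-c/\delta}q\ow_1 .
\]
The same argument at a point where $w=\uw_i$ bounds $\langle w\rangle_i-\uw_i$. Adding the two bounds, we obtain for some $c_2>0$
\begin{equation}\label{e:within}
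\ow_i-\uw_i\le C\theta\ow_i+e^{-2c_2/\delta}q\ow_1 .
\end{equation}

We next compare different wells. By \eqref{e:flux}, \eqref{e:sandwich} and Lemma \ref{l:comp},
\[
e^{-C\e}\uw_iJ^u_{ij}\le J^p_{ij}\le e^{C\e}\ow_iJ^u_{ij}.
\]
For the reference SDE, the factor $1-\eta V_j$ is absorbed here because $\eta\le\e$. Applying \eqref{e:balance} to both processes with $I=\{1,\dots,k\}$ yields
\begin{equation}\label{e:between}
\ow_{k+1}\ge e^{-C\e}\min_{i\le k}\uw_i,\qquad k<N.
\end{equation}

Let $\e'=C_2\e+2qe^{-c_2/\delta}$, with $C_2$ a large constant. Since $\theta$ is small, $N\e'\le c_2/\delta$. Whenever $\ow_k\ge e^{-c_2/\delta}\ow_1$, inequality \eqref{e:within} gives $\uw_k\ge(1-C\theta-qe^{-c_2/\delta})\ow_k$. Alternating this with \eqref{e:between}, we find by induction that
\[
\uw_k\ge e^{-k\e'}\ow_1,\qquad k=1,\dots,N.
\]
Thus $q\le N\e'$. This forces $q\le C\e$, and then $\e'\le C\e$.

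By \eqref{e:sandwich}, $p_i=\ow_1e^{O(\e)}g_i$ on $\R^d$. Integrating and summing over $i$ shows that $\ow_1=e^{O(\e)}$. Hence $p_i=e^{O(\e)}g_i$, and Lemma \ref{l:comp} gives
\begin{equation}\label{e:final}
p_i=e^{O(\e)}u_i\ \text{ on }\{|x|\le R\},\qquad \int p_i=e^{O(\e)}\int u_i,\qquad J^p_{ij}=e^{O(\e)}J^u_{ij}.
\end{equation}
The first relation bounds $\ln(p/u)$. The bound $\int(1+|x|)|p-u|\le C\e$ follows from Lemma \ref{l:comp} if $\e\le1$, and from Lemma \ref{l:reg}(ii) otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:escape}]
By \eqref{e:final}, it suffices to show that the mean escape time of each process satisfies
\begin{equation}\label{e:kac}
T_i=\big(1+O(e^{-c/\delta})\big)\frac{\int u_i}{\sum_{j\ne i}J^u_{ji}} .
\end{equation}
Let $\Theta(x)$ be the mean time from $x$ to the first mark of a colour other than $i$, and let $\Theta^*=\sup_{U_i}\Theta$. This is finite: on the compact set $U_i$ the mean time to the next mark is bounded, and the probability that this mark has another colour is bounded away from zero. Let $\sigma(x)$ be the mean time to the first mark and $Q(x,\cdot)$ the law of its position. Then
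\begin{equation}\label{e:renewal}
\Theta(x)=\sigma(x)+\int_{U_i}Q(x,\dif y)\,\Theta(y).
\end{equation}
On $U_i$ we have $1/M\le\sigma\le C/\delta$ and $Q(\cdot,U_i)\ge1-e^{-c/\delta}$, so $\inf_{U_i}\Theta\ge e^{c/\delta}/M$. By Lemma \ref{l:reg}(iv), the measures $Q(x,\cdot)$, $x\in U_i$, have a common part of mass $c$ on $U_i$. Hence
\[
\osc_{U_i}\Theta\le C/\delta+(1-c)\osc_{U_i}\Theta+e^{-c/\delta}\Theta^* ,
\]
and $\Theta=(1+O(e^{-c/\delta}))\Theta^*$ on $U_i$.

If $|x-z_j|\le r$ with $j\ne i$, then \eqref{e:renewal} and Lemma \ref{l:lyap} give $\Theta(x)\le C/\delta+e^{-c/\delta}\Theta^*$. By the strong Markov property,
\[
T_i\le\Theta(z_i)\le T_i+C/\delta+e^{-c/\delta}\Theta^* .
\]
Finally, the stationary probability $\int u_i$ of colour $i$ equals the rate $\sum_{j\ne i}J^u_{ji}$ at which periods of this colour begin, multiplied by their mean length. Each period begins in $U_i$, so the mean length is an average of $\Theta$ over $U_i$. This proves \eqref{e:kac}.
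\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
(i) Put $\nu=\eta/\delta$ and $\partial=\delta\frac{\dif}{\dif x}$. Write $v=\cO(a)$ if $|\partial^kv|\le C_k\,a\,p$ on $[-R,R]$ for each fixed $k$. By Lemma \ref{l:reg}, $p=\cO(1)$.

Let $\mathsf P(y)=\int_{-\infty}^yp$. Stationarity says that $\E\,\mathsf P(\Psi_\tau(y+\sqrt{\tau\delta}\xi))$ takes the same value at $\tau=0$ and $\tau=\eta$. Expand it to order $m+1$ in $\tau$, as in the proof of Lemma \ref{l:taylor}. The coefficients are the primitives of $D^jA_np/(j!\,n!)$. The remainder involves only the terms $\delta^{(k-m-2)_+}\mathsf P^{(k)}$ with $1\le k\le 2m+4$, and $|\mathsf P^{(k)}|\le C\delta^{1-k}p$ on fixed balls. Each further derivative in $y$ costs a factor $C/\delta$. So the remainder is $\cO(\eta^{m+2}\delta^{-m-1})$. Dividing by $\eta$ gives
\[
\sum_{1\le j+n\le m+1}\frac{\nu^{j+n-1}}{2^j\,j!\,n!}\,\partial^{2j+n-1}(\mu_np)=\cO(\nu^{m+1}).
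\]
Moving $\mu_n$ to the left of $\partial$ produces errors with a factor $\delta$, and only in terms that contain a factor $\nu$. Since $\nu\delta=\eta$,
\begin{equation}\label{e:ode}
F_m(x,\partial)p=\cO(\eta+\nu^{m+1}),
\end{equation}
where $F_m(x,X)=P'(x)+X/2+\nu(\cdots)$ is the Taylor polynomial of degree $m$ in $\nu$ of
\[
F(x,X)=\frac{\E\,e^{\nu XG(x)+\nu X^2/2}-1}{\nu X}.
\]

Let $\kappa_n(x)$ be the cumulants of the bounded variable $G(x)$. By the implicit function theorem, the equation
\begin{equation}\label{e:root}
q=2\sum_{n\ge1}\frac{\kappa_n(x)}{n!}(-\nu q)^{n-1}
\end{equation}
has a solution $q=2P'(x)+O(\nu)$ that is smooth in $(x,\nu)$, and $F(x,-q)=0$. Dividing the polynomial $F_m$ by $X+q$ gives
\[
F_m(x,X)=\big(\tfrac12+\nu H(x,X)\big)(X+q)+F_m(x,-q).
\]
Here $H$ is a polynomial in $X$ whose coefficients have bounded derivatives on $[-R,R]$, and $F_m(x,-q)$ is $O(\nu^{m+1})$ together with its derivatives in $x$. By \eqref{e:ode}, the function $v=\partial p+qp$ satisfies
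\[
v=-2\nu H(x,\partial)v+\cO(\eta+\nu^{m+1}).
\]
Start from $v=\cO(1)$ and substitute $m+1$ times. We get $v=\cO(\eta+\nu^{m+1})$, that is,
\begin{equation}\label{e:wkb}
(\ln p)'=-q/\delta+O\big((1+\e_m)\nu\big).
\end{equation}
The same holds for $\tilde p$ and $\tilde q$. The cumulants agree up to order $m$, and $\kappa_{m+1}-\tilde\kappa_{m+1}=\mu_{m+1}-\tilde\mu_{m+1}$. Thus \eqref{e:root} yields
\[
q-\tilde q=\frac{2(\mu_{m+1}-\tilde\mu_{m+1})}{(m+1)!}(-2\nu P')^m+O(\nu^{m+1}),
\]
which proves (i).

(ii) First let $d=1$. Take an even $P$, quadratic for large $|x|$, whose critical points are $-1,0,1$ and are nondegenerate. Let $\Phi$ be smooth, with $\Phi'\ge0$ nonzero and compactly supported in $(0,1)$. Condition a binomial variable with parameters $(m+1,\frac12)$ to be even, respectively odd, and subtract $(m+1)/2$. This gives two centred laws whose moments agree up to order $m$ and differ at order $m+1$. Let $\zeta',\zeta''$ be independent with these two laws, and set
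\[
\psi=P(x)+\zeta'\Phi(x)+\zeta''\Phi(-x).
\]
Define $\tilde\psi$ in the same way, with both variables distributed as $\zeta''$. The losses match to order $m$, and the second chain is symmetric under reflection. If $m\ge2$, then $\Sigma=\tilde\Sigma$ is even, so $\pi$ is symmetric too. Put
\[
b=\frac{(-2)^{m+1}}{(m+1)!}\big(\E(\zeta')^{m+1}-\E(\zeta'')^{m+1}\big)\int_0^1(\Phi')^{m+1}(P')^m\,\dif x\ne0 .
\]
By (i), there is a number $a=a(\eta,\delta)$ such that $\ln(p/\tilde p)$ equals $a+o(1+\e_m)$ in a fixed neighbourhood of $-1$, and $a+b\e_m+o(1+\e_m)$ in a fixed neighbourhood of $1$. By \eqref{e:wkb} and Lemma \ref{l:reg}(ii), under both measures each neighbourhood has mass $e^{-o(1/\delta)}$, while the complement of their union has mass at most $e^{-c/\delta}$. As $\tilde p$ is even, the formula for the odds follows. For $d>1$, add $\frac12(x_2^2+\dots+x_d^2)$ to both losses. The first coordinate then evolves as before, independently of the others.

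By Lemma \ref{l:reg}(i) and (iii), $p_j\le e^{-c/\delta}p$ on a small fixed ball around $z_i$ when $j\ne i$. So $\int p_i$ is asymptotically equivalent to the mass of the half-space containing $z_i$. Since $J^p_{12}=J^p_{21}$, the assertion on $T_1/T_2$ follows from \eqref{e:kac}.
\end{proof}

\section{Proof of Lemma \ref{l:reg}}\label{sec:reg}

For the SDE we shall use interior elliptic estimates. For a chain we replace them by two-sided Gaussian bounds on the scale $1/\ell$. Such bounds are classical for diffusions \cite{Ar} and are known for Euler schemes \cite{LM}. We need a version that is uniform in $\delta$ and allows gradient noise, and we obtain it from the standard representation of a transition density by a Gaussian bridge. Write $\cK^nf(y)=\int f(x)k_n(x,y)\,\dif x$.

\begin{lemma}\label{l:gauss}
There is a constant $s>0$ with the following property. Let $y$ satisfy $h:=\eta\Lambda(y)\le s$, and freeze $\ell=\ell(y)$ and $n_0=\lfloor s/h\rfloor$. Then for all $x$, all fixed $j\ge0$ and all smooth compactly supported $f$,
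\begin{align}
|\nabla_y^jk_{n_0}(x,y)|&\le C\ell^{d+j}e^{-\ell^2|x-y|^2/(4s)},\label{e:upper}\\
k_n(x,y)&\ge c\,\ell^de^{-\ell^2|x-y|^2/(8s)},&&16n_0\le n\le32n_0,\label{e:lower}\\
|\nabla^j\cK^nf(y)|&\le C\ell^je^{-\ell^2\dist(y,\supp f)^2/(4s)}\max_{k\le j}\ell^{-k}\|\nabla^kf\|_\infty,&&0\le n\le n_0.\label{e:short}
\end{align}
The same bounds hold with $K^*$ in place of $\cK$.
\end{lemma}

\begin{proof}
Let $1\le n\le32n_0$, and assume $32s\le1$, so that $n\eta\le nh\le1$. Put $G_k=\nabla\psi(\cdot,\zeta_k)$ and
\[
S_k=\eta\ell\sum_{l\le k}\big(G_l(y)-\nabla P(y)\big),\qquad S=\max_{k\le n}|S_k|.
\]
Since $n\eta^2\ell^2=nh\,\eta/\delta$, Hoeffding's maximal inequality shows that $S$ is sub-Gaussian with variance proxy $C\eta/\delta$. So for any fixed $C'$, we have $\E e^{C'S^2}\le2$ and $\mathbb P(S\le1)\ge\frac12$ once $c_0$ is small.

Condition on $\zeta_1,\dots,\zeta_n$. The variables $Y_k=\ell(\omega_k-y)+S_k$ satisfy $Y_k=Y_{k-1}+hb_k(Y_{k-1})+\sqrt h\,\xi_k$, where
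\[
b_k(z)=-\frac1{\delta\ell}\Big(G_k\Big(y+\frac{z-S_{k-1}}\ell\Big)-G_k(y)+\nabla P(y)\Big).
\]
As $\delta\ell^2\ge1$, we have $|b_k(z)|\le C(1+|z|+S)$, and each derivative of $b_k$ is uniformly bounded. Dividing the density of the path $(Y_k)$ by that of a Gaussian random walk gives
\begin{equation}\label{e:bridge}
\ell^{-d}k_n(y+x'/\ell,\,y+y'/\ell)=\E\big[\mathsf g_{nh}(y'+S_n-x')\,H(x',y')\big],\qquad H=\E[e^{\mathcal I}\mid\zeta_1,\dots,\zeta_n].
\end{equation}
Here $\mathsf g_a$ is the $N(0,aI_d)$ density, and
\[
\mathcal I=\sum_{k=1}^n\Big\{\langle b_k(Y_{k-1}),Y_k-Y_{k-1}\rangle-\frac h2|b_k(Y_{k-1})|^2+\ln\Big(1-\eta V\Big(y+\frac{Y_k-S_k}\ell\Big)\Big)\Big\}
\]
is evaluated along $Y_k=x'+\frac kn(y'+S_n-x')+\mathsf b_k$, where $\mathsf b$ is an independent Brownian bridge of duration $nh$, sampled at the times $kh$.

We have $\mathsf b_k-\mathsf b_{k-1}=e_k-\mathsf b_{k-1}/(n-k+1)$, with independent centred Gaussian innovations $e_k$ of covariance at most $hI_d$. For $q\ge2$,
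\[
\big\|\max_k|\mathsf b_k|\big\|_q+\sum_k\frac{\|\mathsf b_{k-1}\|_q}{n-k+1}\le C\sqrt{qnh},
\]
since $\|\mathsf b_{k-1}\|_q\le C\sqrt{qh(n-k+1)}$. By the Burkholder--Davis--Gundy inequality, the conditional $L^q$ norm of $\sum_k\langle b_k(Y_{k-1}),e_k\rangle$ is at most $C\sqrt{qnh}\,\|\max_k|b_k(Y_{k-1})|\|_q$. The sum of the logarithms in $\mathcal I$ is bounded, and so is each of its derivatives in $(x',y')$. Therefore, with $\varrho^2=1+|x'|^2+|y'|^2+S^2$,
\[
\|\mathcal I\|_q\le C(\varrho^2+qs),\qquad \|\nabla^j_{x',y'}\mathcal I\|_q\le C_j(\varrho^2+qs),
\]
conditionally on the $\zeta_k$. For small $s$, summing the exponential series gives $\E[e^{2|\mathcal I|}\mid\zeta_1,\dots,\zeta_n]\le e^{C\varrho^2}$. By the Jensen and Cauchy--Schwarz inequalities,
\[
H\ge e^{-C_3\varrho^2},\qquad|\nabla^jH|\le C_je^{C_3\varrho^2},
\]
with $C_3$ independent of $j$ and $s$. Fix $s$ so small that also $C_3\le1/(32s)$.

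For \eqref{e:upper}, differentiate \eqref{e:bridge} at $y'=0$, and use $n_0h\in[s/2,s]$ and $|x'-S_n|^2\ge\frac34|x'|^2-3S^2$. For \eqref{e:lower}, restrict to the event $S\le1$, and use $nh\in[8s,32s]$ and $|x'-S_n|^2\le\frac32|x'|^2+3$.

The bound \eqref{e:short} is trivial for $n=0$. For $n\ge1$, put $v=\sqrt{nh}\,\xi-S_n$. By \eqref{e:bridge},
\[
\cK^nf(y+y'/\ell)=\E\big[f\big(y+(y'-v)/\ell\big)H(y'-v,y')\big].
\]
Differentiate at $y'=0$. The integrand vanishes unless $|v|\ge L:=\ell\dist(y,\supp f)$, and we bound the indicator of this event by $e^{(|v|^2-L^2)/(4s)}$. The remaining expectation is bounded, because $|v|^2\le\frac32s|\xi|^2+3S^2$ and $\frac32(\frac14+\frac1{32})<\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:reg}]
\textit{a) Derivative bounds and (iv) for a chain.}
For $y\in U_i$ we have $\ell\asymp\delta^{-1/2}$ and $n_0\asymp1/\eta$. So \eqref{e:lower} gives $\eta\sum_nk_n(x,y)\ge c\delta^{-d/2}$ for $x,y\in U_i$, which proves (iv).

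Let $\Omega=\{\eta\Lambda\le s\}$. This set contains any given fixed ball once $c_0$ is small. Since $u=(K^*)^nu$ for all $n$, the bounds \eqref{e:upper} and \eqref{e:lower} give $|\nabla^ku|\le C\ell^ku$ on $\Omega$. Thus $u\asymp u(z_i)$ on $U_i$, and (iv) gives $u_i=\cG(V_iu)\ge cu(z_i)$ on $U_i$.

Fix $y\in\Omega$ and put $L=\ell\dist(y,U_i)$. By \eqref{e:colour},
\[
u_i=\cK^{n_0}u_i+\eta\sum_{n<n_0}\cK^n(V_iu),\qquad \cK^{16n_0}u_i\le u_i .
\]
Hence Lemma \ref{l:gauss} yields
\[
|\nabla^ku_i(y)|\le C\ell^k\big(u_i(y)+u(z_i)e^{-L^2/(4s)}\big).
\]
The set $U_i$ contains a ball of radius $1/\ell$ all of whose points lie within distance $(L+2)/\ell$ of $y$. By \eqref{e:lower},
\[
u_i(y)\ge\cK^{16n_0}u_i(y)\ge cu(z_i)e^{-(L+2)^2/(8s)}\ge cu(z_i)e^{-L^2/(4s)}.
\]
So $|\nabla^ku_i|\le C\ell^ku_i$ on $\Omega$.

\textit{b) Derivative bounds and (iv) for the SDE.}
Substitute $x=y+z/\ell(y)$ and divide $\cL^*$ or $\cL^*-V$ by $\Lambda(y)$. On $\{|z|\le1\}$ the resulting operator is uniformly elliptic, and each derivative of its coefficients is bounded uniformly in $y,\eta,\delta$. This follows from $\delta\ell^2=\Lambda\ge1$, $|\nabla P|\ell\le\Lambda$, $|\nabla^kV|\le C\delta^{-k/2}$ and $\eta\le\delta$. For such operators, the Harnack inequality and the interior Schauder estimates \cite[Theorem 8.20 and Chapter 6]{GT} bound each derivative at $0$ of a positive solution by a constant times its value at $0$.

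By \eqref{e:colour}, we obtain $|\nabla^ku|\le C\ell^ku$ everywhere, and $|\nabla^ku_i|\le C\ell^ku_i$ outside the concentric ball $U_i'$ of twice the radius of $U_i$. After the rescaling $x=z_i+\sqrt\delta z$, the interior lower bound for uniformly parabolic kernels \cite{Ar} shows that the transition density of the SDE killed at rate $V$ is at least $c\delta^{-d/2}$ on $U_i\times U_i$ at times in $[1,2]$. This proves (iv).

\textit{c) Proof of (iii).}
Marks of colour $i$ occur at rate $\int V_iu$. By Lemma \ref{l:lyap}(iii), the mark following such a mark has another colour with probability at most $e^{-c/\delta}$. With \eqref{e:flux} and \eqref{e:balance}, this gives
\[
\int V_iu_j\le\sum_{l\ne i}J^u_{li}=\sum_{l\ne i}J^u_{il}\le e^{-c/\delta}\int V_iu,\qquad j\ne i.
\]
By a) and b), the functions $u_j$ and $u$ vary by bounded factors on $U_i'$. Hence $u_j\le e^{-c/\delta}u$ on $U_i'$. In particular $u_i\ge u/2$ there. For the SDE, the identity $u_i=u-\sum_{j\ne i}u_j$ now extends the bound $|\nabla^ku_i|\le C\ell^ku_i$ to all of $\R^d$.

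\textit{d) Tails and lower bounds.}
Since $\int u=1$, we have $u\le C\delta^{-d/2}$ on each $U_i$, and so $Vu\le e^{C/\delta}W_t$. For a chain, $u=\cG(Vu)$. For the SDE, $u$ is the time integral of the killed forward semigroup applied to $Vu$. Lemma \ref{l:lyap}(i), together with the maximum principle on increasing balls in the case of the SDE, gives
\begin{equation}\label{e:tail}
u\le c_1^{-1}e^{C/\delta}W_t\le e^{(C-(2-t)P)/\delta}.
\end{equation}
Any fixed polynomial in $\ell$ and $|x|$ is at most $e^{(C_\varsigma+\varsigma P)/\delta}$. So (ii) follows for the SDE, and for a chain on $\Omega$. Outside $\Omega$ we have $u_i=K^*u_i$ and $(\eta\delta)^{-1/2}\le C\ell$. Differentiating the Gaussian density in \eqref{e:Kstar} gives
\[
|\nabla^ku_i(y)|\le C\ell(y)^k\,\E\big[(1+|\xi|)^ku(y+Z)\big],
\]
and (ii) follows from \eqref{e:tail} and \eqref{e:Z}.

By \eqref{e:tail}, some fixed ball carries at least half of the mass of $u$. On fixed balls, $|\nabla\ln u|+|\nabla\ln u_i|\le C/\delta$. Since $u_i(z_i)\ge u(z_i)/2$, the lower bound in (i) follows.
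\end{proof}

\section{Estimation of the remainders $\cR_m$ and $\cE_i$}\label{sec:rem}

\begin{proof}[Proof of Lemma \ref{l:taylor}]
The $n$th derivative of $\tau\mapsto\E v_\tau(y+\sqrt{\tau\delta}\xi)$ is $\E[(D+\partial_\tau)^nv_\tau](y+\sqrt{\tau\delta}\xi)$. Differentiating $\int fv_\tau=\int f(x-\tau G(x))v(x)\,\dif x$ for test functions $f$ shows that $\E\,\partial_\tau^nv_\tau|_{\tau=0}=A_nv$. Thus $\cR_mv$ is a Taylor remainder in $\tau$.

The derivatives of $\Psi_\tau(y)$ in $(\tau,y)$ grow at most polynomially in $y$, uniformly in $\zeta$. The term $D^j\partial_\tau^{m+1-j}v_\tau$ carries the factor $\delta^j$ and involves at most $m+1+j$ derivatives of $v$. Hence, for all $y\in\R^d$,
\begin{equation}\label{e:taylor}
|\cR_mv(y)|\le C\eta^{m+1}\sup_{\tau\le\eta}\sum_{k\le2m+2}\delta^{(k-m-1)_+}\,\E\big[(1+|y|+|\xi|)^C|\nabla^kv(y+Z)|\big].
\end{equation}

Let $|y|\le R$. By \eqref{e:Z}, the event $|Z|>1$ contributes at most $e^{C/\delta-c/(\eta\delta)}\le v(y)$ to each expectation. Also by \eqref{e:Z}, we have $\ell(y)|Z|\le C(1+|\xi|)$ and $|Z|^2/\delta\le C\eta(1+|\xi|^2)$. Since $\ell$ is $C/\delta$-Lipschitz and $1/\delta\le\ell^2$, on the event $|Z|\le1$ we get
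\[
\ell(y+Z)\le C(1+|\xi|)\ell(y),\qquad v(y+Z)\le v(y)\,e^{C(1+|\xi|+\eta|\xi|^2)}.
\]
Insert these bounds in \eqref{e:taylor}, and use $\delta^{(k-m-1)_+}\ell(y)^k\le C\ell(y)^{m+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:rem}]
For a reference chain, $A_n=\tilde A_n$ for $n\le m$. So \eqref{e:colour} gives
\begin{equation}\label{e:Echain}
\cE_i=(1-\eta V)(K^*-\tilde K^*)u_i=(1-\eta V)(\cR_m-\tilde\cR_m)u_i .
\end{equation}
For the reference SDE, put $f=\cL^*u_i=Vu_i-V_iu$. Then
\begin{equation}\label{e:Esde}
\cE_i=(K^*u_i-u_i-\eta f)-\eta V(K^*u_i-u_i).
\end{equation}

\textit{a) Outside a large ball.}
Where $V=0$, the expression \eqref{e:Esde} equals $\cR_1u_i-\eta^2\cS u_i$. We have $\eta^{m+1}\le\eta\theta$ for a reference chain and $\eta^2\le\eta\theta$ for the reference SDE. In both cases, \eqref{e:taylor}, Lemma \ref{l:reg}(ii) and \eqref{e:Z} show that where $V=0$,
\[
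|\cE_i|\le\eta\theta\,e^{(C-(2-3t)P)/\delta}\le\theta\lambda\,e^{(C-tP)/\delta}W_{4t}.
\]
This proves the lemma outside a fixed ball depending on $\Gamma$. It remains to show that $|\cE_i|\le C\theta\eta\Lambda u_i$ on that ball. There Lemma \ref{l:taylor} applies to $u_i$, by Lemma \ref{l:reg}.

\textit{b) The reference chain.}
By \eqref{e:Echain} and $\ell\le C/\delta$,
\[
|\cE_i|\le C\eta^{m+1}\delta^{1-m}\ell^2u_i=C\theta\eta\Lambda u_i .
\]

\textit{c) The reference SDE.}
We have $\cL_0^*=A_1+D$ and $A_2v=A_1^2v+\dv(v\nabla^2P\,\nabla P)+2\cS v$. Hence
\[
K^*u_i-u_i-\eta f=\frac{\eta^2}2\Big((\cL_0^*)^2u_i+(DA_1-A_1D)u_i+\dv(u_i\nabla^2P\,\nabla P)\Big)+\cR_2u_i .
\]
The commutator is $\delta$ times a second-order operator with bounded coefficients. So the second and third terms in the bracket are $O(\Lambda u_i)$.

A direct bound on the first term would give $\Lambda^2u_i$, which is too large. We use instead the equation $\cL_0^*u_i=f-\eta\cS u_i$. By Lemma \ref{l:reg}(i) and (iii), $|\nabla^kf|\le C\ell^ku_i$. Therefore
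\[
|(\cL_0^*)^2u_i|\le C\Lambda(1+\eta\ell^2)u_i .
\]
Since $|\cR_2u_i|\le C\eta^3\ell^3u_i$ and $\ell\le C/\delta$, we conclude that
\[
|K^*u_i-u_i-\eta f|\le C\eta\Lambda\big(\eta+\eta^2/\delta^2\big)u_i=C\theta\eta\Lambda u_i .
\]
It follows that the last term of \eqref{e:Esde} is $O(\eta^2u_i)$, which completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma \ref{l:lyap}}\label{app}

\begin{proof}[Proof of Lemma \ref{l:lyap}]
We modify $P$ near its unstable critical points; see \cite{MS} for a related construction. Let $z$ be a critical point that is not a local minimizer, and let $e$ be a unit eigenvector of $\nabla^2P(z)$ with negative eigenvalue. For small $\varsigma>0$, choose a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varsigma,\infty)$ and satisfies $|a\chi_0'(a)|\le\varsigma$ for all $a$. Fix $C_0>\sup|\Delta P|$. With $y=x-z$, set
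\[
\phi=P-C_0\,\chi_0(|y|)\langle e,y\rangle^2
\]
near each such $z$, and $\phi=P$ elsewhere. Since $\langle e,y\rangle\langle e,\nabla P\rangle\le C|y|^3$, we have $\langle\nabla P,\nabla(\phi-P)\rangle\ge-C\varsigma|y|^2$. Also $|y|\le C|\nabla P|$ near $z$. So for small $\varsigma$,
\[
\langle\nabla P,\nabla\phi\rangle\ge\tfrac12|\nabla P|^2,\qquad|\nabla\phi|\le C|\nabla P|,\qquad\Delta\phi(z)<0 .
\]
The function $\Xi=-|\nabla P|^2/(4\delta)+\frac12\Delta\phi$ is at most $-c\Lambda$ near each such $z$, and also wherever $|\nabla P|^2\ge C\delta$. All other points lie within distance $C\sqrt\delta$ of a local minimizer. Hence, for large $M$,
\begin{equation}\label{e:Xi}
\Xi\le V-c\Lambda .
\end{equation}

(i) If $t$ is small, then for $a\in\{t,4t\}$,
\[
\frac{\cL_0^*W_a}{W_a}=-\frac a\delta\langle\nabla P,\nabla\phi\rangle+\frac{a^2}{2\delta}|\nabla\phi|^2+\frac a2\Delta\phi\le a\Xi\le V-c\Lambda .
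\]
Moreover, $|\nabla^kW_a|\le C\ell^kW_a$. So $|\eta\cS W_a|\le C(\eta/\delta)\Lambda W_a$, which settles the case of the SDE. For a chain, Lemma \ref{l:taylor} with $m=1$ gives $K^*W_a\le(1+\eta V-c\eta\Lambda)W_a$ on $\{|y|\le R\}$.

For $|y|>R$, put $\varphi=2P-a\phi$. We may assume that $\nabla\varphi(y)=a'\nabla P(y)$ there, with $a'=2-a$. The Hessian of $\varphi$ is bounded, and $Z=\sqrt{\eta\delta}\xi+\eta G(y)+O(\eta|Z|)$. By \eqref{e:Z},
\[
\varphi(y+Z)-\varphi(y)\ge a'\big\langle\nabla P(y),\sqrt{\eta\delta}\xi+\eta G(y)\big\rangle-C\big(\eta\delta|\xi|^2+\eta^2+\eta^2|\nabla P(y)|^2\big).
\]
The Jacobian in \eqref{e:Kstar} is at most $e^{C\eta}$. Gaussian integration in $\xi$ and Hoeffding's lemma in $\zeta$ give
\[
\frac{K^*W_a}{W_a}\le\exp\Big\{C\eta-\frac\eta\delta|\nabla P|^2\Big(a'-\frac{a'^2}2-\frac{C\eta}\delta\Big)\Big\}\le e^{-c\eta\Lambda}.
\]
Thus $\cK W_a\le e^{-c\eta\Lambda}W_a\le(1-c_1\lambda)W_a$ everywhere.

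(ii) Both $\eta^{-1}(K\phi-\phi)$ and $\cL\phi$ differ by $O(\eta\Lambda)$ from $-\langle\nabla P,\nabla\phi\rangle+\frac\delta2\Delta\phi\le\delta\Xi$. By \eqref{e:Xi}, they are at most $\delta(V-c\Lambda)$. The transition densities are continuous and positive, so the Foster--Lyapunov criterion gives a unique invariant probability measure. Its density is smooth and positive, by \eqref{e:Kstar} or by ellipticity. The expected sum of $\eta V(\omega_k)$, or integral of $V(X_t)$, up to the first mark is at most $2$. By optional stopping, the mean time $\sigma(x)$ to that mark satisfies $c\delta\sigma(x)\le\phi(x)-\inf\phi+2\delta$.

(iii) Put $y=x-z_i$. Choose $r$ so that the balls $\{|x-z_j|\le2r\}$ are disjoint and $\langle y,\nabla P(x)\rangle\ge c|y|^2$ for $|y|\le2r$. Let $v=e^{a|y|^2/\delta}$ with a small constant $a>0$. Gaussian integration and Hoeffding's lemma give, for $|y|\le2r$,
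\[
Kv=(1-2a\eta)^{-d/2}\,\E\exp\frac{a|y-\eta G(x)|^2}{\delta(1-2a\eta)}\le e^{\eta(C-c|y|^2/\delta)}v\le e^{\eta V}v,
\]
provided that $M$ is large. Likewise $\cL v\le Vv$ there. Hence $v(\omega_k)\prod_{l<k}(1-\eta V(\omega_l))$ and its continuous-time analogue are supermartingales until the process leaves $\{|y|<2r\}$. Starting from $|y|\le r$, the probability of leaving without an earlier mark is therefore at most $2e^{-3ar^2/\delta}$. This proves (iii).
\end{proof}

\end{document}
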